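# Minimax Error Guarantees for Poisson Denoising with Sparse Dictionary Models via Photon Flux

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionary-based methods denoise photon counts by fitting the rate matrix with the product of a dictionary and a sparse coefficient matrix. The guarantee of Soni and Haupt for this model is the product of the largest rate, the number of parameters, and a logarithm of the dimension. This paper gives a tuning-free estimator whose error is governed by photon flux instead. Learning $p$ atoms costs the flux of the $p$ brightest columns, whatever the number of rows, and exceptionally bright pixels contribute additively. No bounds on the rates or the factors are needed, and the model may be misspecified. We determine the minimax risk up to absolute constants, at all light levels, under peak and flux constraints and under arbitrary row-wise rate limits. We also show that the logarithmic brightness threshold in our bound has the optimal order. The main tool is an entropy bound for subspaces with sparse bases, derived from the straightening law for minors.**

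## I. Introduction

In astronomy, microscopy and nuclear medicine, data are photon counts, and light is rarely spread evenly over the detectors. Most pixels may be nearly dark while a few are very bright. Since the variance of a count equals its mean, the largest rate can be a poor measure of the noise in such a scene.

We arrange the counts in an $m\times n$ matrix $Y$, whose columns may be image patches or spectra, and suppose that

$$Y_{ij}\sim \mathrm{Poi}(X^*_{ij})\quad\text{independently}. \tag{1}$$

The task is to estimate the nonnegative matrix $X^*$ in squared Frobenius error.

### A. Dictionary Structure in Poisson Denoising

Motivated by the algorithms in [2], [3], Soni and Haupt [1] studied the model $X^*=D^*A^*$, where $D^*$ has $p<n$ columns (atoms) and $A^*$ is sparse. Assuming known bounds on both factors and rates below $X_{\max}/2$, they proved that a quantized, penalized maximum likelihood estimator has expected squared error at most a constant times

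$$X_{\max}\big(m(p+1)+\|A^*\|_0+n\big)\log\max(m,n). \tag{2}$$

This bound charges all $mp$ dictionary entries, even if each atom lights only a few pixels. It also charges every parameter at the rate of the brightest pixel. Either effect can cost a power of the dimension, so removing the logarithm would not make (2) accurate for such scenes.

### B. Our Approach

If $A^*$ were known, one could use the estimate $YP$, where $P$ projects onto the row space of $A^*$. Its variance depends only on the column sums of $X^*$. We therefore search over projectors and never discretize the dictionary. We show that the projectors arising from $p\times n$ matrices with $s$ nonzero entries have local entropy $O(s\log(enp/s))$ in every Euclidean seminorm. This uniformity allows us to measure distances using the data, after the visibly bright pixels have been removed.

Several ingredients are borrowed. Thinning followed by linear aggregation is used by Birgé [10], following Rigollet and Tsybakov [11]. Estimation through local entropy goes back to Le Cam [12]. Bounding a packing by the rank of a nearly diagonal matrix is a standard device; see Alon [13]. Zhang and Kileel bound covering numbers of algebraic sets [14] and use discretizations based on Hilbert functions [15].

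### C. Related Efforts in Matrix Estimation

Soni, Jain, Haupt and Gonella [4] extended the analysis behind (2) to missing data, retaining the logarithm and requiring a minimum rate $X_{\min}>0$. Sambasivan and Haupt [5] proved lower bounds whose large-sample order is $X_{\min}(mp+s-n)$.

For Gaussian noise of variance $\sigma^2$ and $k$ nonzeros per column, Klopp, Lu, Tsybakov and Zhou [6] found the minimax rate $\sigma^2\min\{mp+nk\log(ep/k),mn\}$ when the coefficients lie in a finite alphabet; see also [7]. Their upper bound for continuous coefficients has an extra logarithm. All these results multiply a parameter count by a single noise level.

Flux-dependent bounds are known for low-rank models. For rank $p$, McRae and Davenport [8] obtain squared error of order $p$ times the largest row or column sum, plus additive terms. Jain and Orlitsky [9] treat $\ell_1$ error. Neither result exploits sparsity of $A^*$.

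### D. Organization and Notation

Section II defines the estimator and states the results, and Section III proves them. Sections IV and V discuss their scope.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, while $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. Logarithms are natural unless marked. The symbols $\preceq$ and $\asymp$ hide only absolute constants.

## II. Main Results

Call a pair of integers $(p,s)$ *admissible* if $1\le p\le n\le s\le np$. The floor $s\ge n$ corresponds to the term $n$ in (2). Set

$$\Delta=\Delta(p,s)=s\log(enp/s),\qquad\text{so that}\quad n\le s\le\Delta\le n^2 .$$

Let $\mathcal P(p,s)$ be the set of $n\times n$ orthogonal projectors onto row spaces of matrices $A\in\mathbb R^{p\times n}$ with $\|A\|_0\le s$. For $d\ge n$, let $\mathcal P_d$ be the union of these sets over admissible pairs with $\Delta(p,s)\le d$. Put $\lambda=32\log(en)$.

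The estimator has three steps. All arbitrary choices are made by a fixed rule.

1. *Split.* Send each photon independently and uniformly to one of three count matrices, and multiply these by 3. This gives independent matrices $W^{(1)},W^{(2)},W^{(3)}$ with independent entries distributed as $3\,\mathrm{Poi}(X^*_{ij}/3)$.

2. *Form candidates.* For $\mu>0$ and $d\ge n$, define
$$\Omega=\{(i,j):W^{(1)}_{ij}\le \max(\mu,\lambda)/2\},\qquad \mathcal F=\{(W^{(1)}P)_\Omega:P\in\mathcal P_d\},$$
where the subscript denotes restriction. Let $\mathcal N$ be a maximal subset of the bounded set $\mathcal F$ with pairwise distances at least $\sqrt{\mu d}$. Write $\bar f$ for $f$ clipped entrywise to $[0,\mu]$. With $w=W^{(2)}_\Omega$, choose
$$\hat f\in\arg\min_{f\in\mathcal N}\ \|w-\bar f\|^2+\|f-\bar f\|^2. \tag{3}$$
The candidate $Z_{\mu,d}$ equals $\hat f$ on $\Omega$ and $W^{(2)}$ elsewhere.

3. *Aggregate.* Put $\hat T=\|W^{(1)}\|_1$. Let $V$ be the linear span of the candidates with $\mu\in 2^{\mathbb Z}\cap[\hat T/n^3,16\hat T]$ and $d\in\{2^an:a=0,\dots,\lceil\log_2n\rceil\}$. If $\hat T=0$, then $V=\{0\}$. The estimate $\widehat X$ is the orthogonal projection of $W^{(3)}$ onto $V$.

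Two functionals describe its error. The first, $\Phi_p(X)$, is the sum of the $p$ largest column sums of $X$. The second is

$$B_\Delta(X)=\inf_{\tau\ge0}\Big\{\tau\Delta+\sum_{i,j:\,X_{ij}>\tau}\psi(X_{ij})\Big\},\qquad \psi(x)=\begin{cases}x^2,&x\le\lambda,\\ x,&x>\lambda.\end{cases}$$

**Theorem II.1.** *For every nonnegative $X^*$, every admissible $(p,s)$, and all $D\in\mathbb R^{m\times p}$ and $A\in\mathbb R^{p\times n}$ with $\|A\|_0\le s$,*

$$\mathbb E\|\widehat X-X^*\|^2\preceq \|X^*-DA\|^2+\Phi_p(X^*)+B_\Delta(X^*)+\min\{1,\|X^*\|_\infty\}\log^2(en). \tag{4}$$

The number of rows does not appear in (4). The coefficients are charged at a level $\tau$ of our choosing, and pixels above that level are charged individually. The estimator is told nothing about $p$, $s$, $\tau$ or the sizes of the rates and factors.

**Corollary II.1.** *Let $(p,s)$ be admissible, and let $X^*=D^*A^*$ with $p$ atoms and $\|A^*\|_0\le s$. If the entries of $X^*$ lie in $[0,U]$ and its column sums are at most $\Phi$, then*

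$$\mathbb E\|\widehat X-X^*\|^2\preceq p\,\Phi+U s\log(enp/s). \tag{5}$$

Under the hypotheses of [1], take $U=X_{\max}/2$, $\Phi=mU$ and $s=\max(n,\|A^*\|_0)$. Then (5) is at most a constant times (2). Even with this worst-case flux, the dictionary term loses its logarithm, and the remaining logarithm depends only on the fraction of nonzero coefficients.

We next identify the minimax risk. Let $\mathcal X$ consist of the nonnegative products $DA$ with $p$ atoms and $\|A\|_0\le s$. For $\mathcal C\subset\mathcal X$, let

$$\mathcal R(\mathcal C)=\inf_{\widetilde X}\sup_{X^*\in\mathcal C}\mathbb E\|\widetilde X-X^*\|^2,$$

where the infimum is over all estimators.

**Theorem II.2.** *Let $(p,s)$ be admissible.*

*(a) For any $u\in[0,\infty)^m$, the class $\mathcal X_u=\{X\in\mathcal X:X_{ij}\le u_i\text{ for all }i,j\}$ satisfies*

$$\mathcal R(\mathcal X_u)\asymp\sum_{i}\min\{pu_i,nu_i^2\}+\inf_{\tau\ge0}\Big\{\tau\Delta+n\sum_{i:\,u_i>\tau}\min\{u_i,u_i^2\}\Big\}. \tag{6}$$

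*(b) For $0<U\le\Phi\le mU$, the class $\mathcal X_{U,\Phi}\subset\mathcal X$ with entries at most $U$ and column sums at most $\Phi$ satisfies*

$$\mathcal R(\mathcal X_{U,\Phi})\asymp\min\{p\Phi+U\Delta,\ n\Phi,\ n\Phi U\}. \tag{7}$$

*Both statements remain true if the entries of $D$ are restricted to $[0,1]$ and those of $A$ to $[0,\|u\|_\infty]$ or $[0,U]$, respectively.*

The last two terms in (7) bound the risks of the raw counts and of the zero estimate. Thus (5) is optimal whenever it improves on these trivial bounds.

In (4), an exceptional pixel is charged only its variance once its rate exceeds $\lambda$. This threshold cannot be lowered in order.

**Proposition II.1.** *If $\lambda$ is replaced in the definition of $\psi$ by any sequence $\lambda_n=o(\log n)$, then no estimator satisfies (4) with an absolute constant.*

## III. Proofs of Main Results

Call a subset of a Euclidean space *$d$-small* if, for all $\delta>0$ and $R\ge1$, any $M$ of its points with pairwise distances in $[\delta,R\delta]$ satisfy

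$$\log M\le d\,(22+12\log R).$$

The upper bounds rest on the following lemma.

**Lemma III.1.** *For every $d\ge n$ and every linear map $L$ from $\mathbb R^{n\times n}$ to a Euclidean space, $L(\mathcal P_d)$ is $d$-small.*

We use the straightening law of Doubilet, Rota and Stein [16], as stated in [17, Theorem 1.1(a)]. Let $[I|J]$ be the minor of a matrix of indeterminates with row set $I$ and column set $J$. A product $[I_1|J_1]\cdots[I_v|J_v]$, possibly empty, is *standard* if:

- the sizes $|I_1|,|I_2|,\dots$ are nonincreasing;
- for each $a$, the $a$-th smallest elements of $I_1,I_2,\dots$, as long as they exist, are nondecreasing, and likewise for $J_1,J_2,\dots$.

The law says that the standard products form a basis of the polynomial ring. Each is homogeneous of degree $|I_1|+\dots+|I_v|$.

*Proof of Lemma III.1:* Fix an admissible $(p,s)$ and put $\kappa=np/s\ge1$. Let $H(t)$ be the dimension of the space of functions on $\mathcal P(p,s)$ given by polynomials of degree at most $t$ in the entries of $P$. We first show that

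$$\log H(t)\le5\Delta+3\Delta\log(1+t/\Delta). \tag{8}$$

After deleting dependent rows of $A$, each nonzero $P\in\mathcal P(p,s)$ equals $A^\top G^{-1}A$, where $A$ has $q\le p$ independent rows and $G=AA^\top$. Group the projectors by the support of $A$, which determines $q$, and assign $P=0$ to the empty support. There are at most $\sum_{j\le s}\binom{np}{j}\le e^\Delta$ groups. The dimension $H(t)$ is at most the sum of the corresponding dimensions over the groups.

Fix a nonempty support, and let $A_I$ denote the columns of $A$ indexed by $I$. The Schur complement formula gives

$$\det P_{I,J}=\frac{(-1)^{|I|}}{\det G}\det\begin{pmatrix}G&A_J\\A_I^\top&0\end{pmatrix}. \tag{9}$$

Both determinants on the right are polynomials of degree at most $2p$ in at most $s$ variables, whatever the size of the minor.

Put $r=\lfloor s/n\rfloor$. Split a standard product of degree at most $t$ into its factors of size greater than $r$ and those of size at most $r$.

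There are at most $v=\lfloor tn/s\rfloor$ large factors. By (9), their product is $(\det G)^{-v}$ times a polynomial of degree at most $2pv\le2\kappa t$. All such products therefore lie in one space of dimension at most

$$\binom{s+2pv}{s}\le\big(e(1+2\kappa t/s)\big)^s.$$

The small factors themselves form a standard product. Its row sets are determined by recording, for each $a\le r$ and $i\le n$, how often $i$ occurs as an $a$-th smallest element. These are $nr\le s$ nonnegative integers with sum at most $t$. The same holds for the column sets. So the number of possible products of small factors is at most

$$\binom{s+t}{s}^2\le\big(e(1+t/s)\big)^{2s}.$$

Multiplying the three counts and using $1+2\kappa t/s\le2\kappa(1+t/s)$ gives

$$\log H(t)\le2\Delta+(2+\log2)s+3s\log(1+t/s).$$

Since $s\le\Delta$ and $x\mapsto x\log(1+t/x)$ is nondecreasing, (8) follows.

Now let $P_1,\dots,P_M\in\mathcal P(p,s)$, $M\ge2$, have images under $L$ with pairwise distances in $[\delta,R\delta]$. Put $\ell=\lceil R^2\log M\rceil$ and

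$$g_a(P)=\Big(1-\frac{\|L(P-P_a)\|^2}{R^2\delta^2}\Big)^{\ell}.$$

The matrix $(g_a(P_b))_{a,b}$ has unit diagonal and off-diagonal entries in $[0,1/M]$. It is strictly diagonally dominant, hence invertible, so $M\le H(2\ell)$. For $y=(\log M)/\Delta$, (8) yields

$$y\le5+6\log R+3\log(3+2y).$$

As $3\log(3+2y)\le y/2+5.3$ for $y\ge0$, we obtain $y\le21+12\log R$.

Finally, $\mathcal P_d$ is a union of at most $n$ sets $\mathcal P(p,s)$, because only the largest permitted $s$ matters for each $p$. This adds at most $\log n\le d$ to $\log M$. ∎

The auxiliary Lemmas III.2–III.4 used below are proved in Section III-E.

### A. Proof of Theorem II.1

Write $X=X^*$ and $T=\|X\|_1$. The case $T=0$ is trivial. Note that $T/n\le\Phi_p(X)$ and $\|X\|_\infty\le\Phi_p(X)$.

Fix $\tau$ and put $S=\sum_{X_{ij}>\tau}\psi(X_{ij})$. It suffices to prove (4) with $\tau\Delta+S$ in place of $B_\Delta(X)$. We may assume $T/n^3\le\tau\le T$. Indeed, lowering a larger $\tau$ to $T$ reduces $\tau\Delta+S$, and raising a smaller one to $T/n^3$ adds at most $T/n$.

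Let $\mu$ be the power of two in $[4\tau,8\tau)$, and let $d$ be the grid value in $[\Delta,2\Delta)$. These choices are deterministic. Put $\sigma=\max(\mu,\lambda)$, and let $P\in\mathcal P_d$ project onto the row space of $A$.

*Step 1: the risk of one candidate.* Given $W^{(1)}$, the set $\mathcal F$ is a linear image of $\mathcal P_d$. Apply Lemmas III.1 and III.3 on $\Omega$, and use $\mathrm{Var}(W^{(2)}_{ij})=3X_{ij}$ off $\Omega$. Averaging over $W^{(1)}$ gives

$$\begin{aligned}\mathbb E\|Z_{\mu,d}-X\|^2\preceq{}&\mathbb E\|W^{(1)}P-X\|^2+\mu d\\&+\sum_{i,j}(X_{ij}-\mu)_+^2\,\mathbb P(W^{(1)}_{ij}\le\sigma/2)+\sum_{i,j}X_{ij}\,\mathbb P(W^{(1)}_{ij}>\sigma/2).\end{aligned} \tag{10}$$

Since $DAP=DA$, $0\le P_{jj}\le1$ and $\sum_jP_{jj}\le p$, the first term equals

$$\|X-XP\|^2+3\sum_jP_{jj}\sum_iX_{ij}\le\|X-DA\|^2+3\Phi_p(X).$$

The second term is at most $16\tau\Delta$.

In the third term, only entries with $X_{ij}>\mu>\tau$ contribute. If $X_{ij}\le\lambda$, the contribution is at most $\psi(X_{ij})$. Otherwise $X_{ij}>\sigma$, and Lemma III.2 bounds it by $X_{ij}^2e^{-X_{ij}/28}\le11\psi(X_{ij})$.

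In the fourth term, entries with $X_{ij}\le\sigma/4$ have probability factor at most $e^{-\sigma/32}\le1/n$, again by Lemma III.2. Together they contribute at most $T/n$. Every other entry exceeds $\max(\tau,1)$ and contributes at most $X_{ij}\le\psi(X_{ij})$. Hence

$$\mathbb E\|Z_{\mu,d}-X\|^2\preceq\|X-DA\|^2+\Phi_p(X)+\tau\Delta+S. \tag{11}$$

*Step 2: the distance to $V$.* If $T/2\le\hat T\le2T$, then $\mu$ belongs to the grid, so $Z_{\mu,d}\in V$. By Lemma III.2, this event fails with probability at most $2e^{-T/28}$. On its complement, use $\mathrm{dist}(X,V)^2\le\|X\|^2\le T\Phi_p(X)$. Since $Te^{-T/28}$ is bounded, $\mathbb E\,\mathrm{dist}(X,V)^2$ also obeys the bound (11).

*Step 3: aggregation.* The dimension of $V$ is at most

$$K=(5+3\log_2n)(2+\log_2n)\preceq\log^2(en)\preceq\Delta.$$

Let $\pi_{ij}$ be the diagonal entry, at pixel $(i,j)$, of the orthogonal projection onto $V$. Then $0\le\pi_{ij}\le1$ and $\sum\pi_{ij}\le K$. By independence of $W^{(3)}$,

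$$\mathbb E\big[\|\widehat X-X\|^2\mid W^{(1)},W^{(2)}\big]=\mathrm{dist}(X,V)^2+3\sum_{i,j}\pi_{ij}X_{ij}.$$

Each entry of $X$ is at most $\tau$, at most 1, or larger than both. Therefore

$$\sum_{i,j}\pi_{ij}X_{ij}\le K\tau+K\min\{1,\|X\|_\infty\}+S.$$

Together with Step 2, this proves (4). ∎

### B. Proof of Corollary II.1

We have $\Phi_p(X^*)\le p\Phi$, and the choice $\tau=U$ gives $B_\Delta(X^*)\le U\Delta$. The last term of (4) is at most $U\log^2(en)\preceq U\Delta$. ∎

### C. Proof of Theorem II.2

*Upper bound in (a).* Fix $\tau\ge0$ and divide the rows into three sets.

- Estimate a row with $u_i>\tau$ by its counts if $u_i\ge1$, and by zero otherwise. This costs at most $n\min(u_i,u_i^2)$.
- Estimate a row with $u_i\le\tau$ and $u_i<p/n$ by zero. This costs at most $nu_i^2=\min(pu_i,nu_i^2)$.
- The other rows form a matrix with the same sparse factor. By Corollary II.1, it can be estimated with error $\preceq p\sum u_i+\tau\Delta$, the sum being over these rows. On them, $pu_i=\min(pu_i,nu_i^2)$.

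Adding the errors and optimizing over $\tau$ gives the upper bound.

For the lower bound, we obtain the two terms of (6) separately, varying one factor at a time as in [5], [6]. For a set $G$ of pixels, put

$$v(G)=\sum_{(i,j)\in G}u_i,\qquad\rho(G)=\frac{\sum_{(i,j)\in G}u_i^2}{\max\{1,v(G)\}}.$$

Disjoint blocks $G_1,\dots,G_N$ define a *cube* of matrices $X^\omega$, $\omega\in\{0,1\}^N$. These vanish off the blocks, and

$$X^\omega_{ij}=u_i\Big(1-\frac{\omega_g}{\sqrt{\max\{1,v(G_g)\}}}\Big)\quad\text{for }(i,j)\in G_g. \tag{12}$$

By Lemma III.4, a class containing this cube has minimax risk at least $\sum_g\rho(G_g)/(8e)$.

*The first term of (6).* Choose disjoint column sets $J_1,\dots,J_p$ of size $\lfloor n/p\rfloor$, and use all blocks $\{i\}\times J_a$. In each $X^\omega$, the columns within $J_a$ coincide. Thus $p$ atoms and at most $n$ nonzero coefficients suffice, and the cube lies in $\mathcal X_u$. Moreover,

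$$\sum_g\rho(G_g)=p\sum_i\min\{u_i,\lfloor n/p\rfloor u_i^2\}\ge\tfrac12\sum_i\min\{pu_i,nu_i^2\}.$$

*The second term of (6).* Put $k=\lfloor s/n\rfloor$, $b=\max\{1,\lfloor\log_2(p/k)\rfloor\}$ and $\ell=kb$. Then

$$\Delta\le2nk\log(ep/k)\le6n\ell.$$

Take any disjoint, possibly empty, row sets $I_1,\dots,I_\ell$, and use all blocks $I_g\times\{j\}$. To see that this cube lies in $\mathcal X_u$, divide the row sets into $k$ bundles of $b$. On each bundle, a column takes one of at most $2^b$ patterns. If $b\ge2$, make each pattern an atom, using at most $k2^b\le p$ atoms. If $b=1$, both patterns are multiples of one atom, so $k\le p$ atoms suffice. In either case, each column uses at most $k$ atoms.

Choose the row sets greedily. Scan the rows in decreasing order of $u_i$, closing a set as soon as the sum of its $u_i$ reaches 1. Stop when $\ell$ sets are closed or the rows run out, keeping any unfinished set. Each set is either a singleton with $u_i\ge1$, or has all $u_i<1$ and sum below 2. Thus $\rho_g=\rho(I_g\times\{j\})$ satisfies

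$$\rho_g\ge\tfrac12\sum_{i\in I_g}\min(u_i,u_i^2).$$

Let $\tau$ be the largest unused $u_i$, or zero if all rows were used. Every row with $u_i>\tau$ was used. If $\tau>0$, all $\ell$ sets are closed, and $\rho_g=\sum_{I_g}u_i^2/\sum_{I_g}u_i\ge\tau$. Consequently,

$$n\sum_g\rho_g\ge\max\Big\{\frac{\tau\Delta}{6},\ \frac n2\sum_{u_i>\tau}\min(u_i,u_i^2)\Big\}.$$

This completes (a).

*Part (b).* The upper bound follows from Corollary II.1 and the estimates $Y$ and $0$. For the lower bound, let $u_i=U$ on $\lfloor\Phi/U\rfloor\ge\Phi/(2U)$ rows and $u_i=0$ elsewhere. Then $\mathcal X_u\subset\mathcal X_{U,\Phi}$. With $z=n\Phi\min(1,U)$, the right side of (6) is at least

$$\tfrac12\min(p\Phi,z)+\tfrac12\min(U\Delta,z)\ge\tfrac12\min(p\Phi+U\Delta,z).$$

Finally, both cubes use atoms with entries in $[0,\|u\|_\infty]$ and coefficients in $[0,1]$. Rescaling the factors proves the last assertion. ∎

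### D. Proof of Proposition II.1

Fix $\gamma\ge2$. Let $m=p\ge16$, $s=n=p^3$ and $h=\log p/(4\log\gamma)$. Let $D$ have diagonal entries $h$ and all other entries $h/\gamma$. Draw the columns of $X^*$ independently and uniformly from those of $D$.

The Kullback–Leibler divergence of the count distribution for any atom from the one with constant rate $h/\gamma$ is at most $h\log\gamma=\frac14\log p$. This bounds the mutual information between a column's atom and $Y$. By Fano's inequality [18], any guess of that atom is wrong with probability at least

$$1-\frac{\frac14\log p+\log2}{\log p}\ge\frac12.$$

Distinct atoms are at squared distance at least $h^2/2$. Rounding to the nearest atom therefore shows that every estimator has average risk at least $nh^2/16$.

For large $p$ we have $h>\lambda_n$. Taking $\tau=h/\gamma$, the modified right side of (4) is then, for every such $X^*$, at most

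$$p^2h+\frac h\gamma n\log(ep)+nh+\log^2(en)=\Big(\frac{4\log\gamma}{\gamma}+o(1)\Big)nh^2$$

as $p\to\infty$. The constant in (4) would have to be at least $\gamma/(64\log\gamma)$ for every $\gamma\ge2$, which is impossible. ∎

### E. Useful Lemmata

In the next two lemmas, $x$ is a nonnegative vector and $w$ has independent entries distributed as $3\,\mathrm{Poi}(x_i/3)$. The first is the classical Bernstein inequality.

**Lemma III.2.** *If $\mu,y>0$ and $\|h\|_\infty\le\mu$, then*

$$\mathbb P(\langle w-x,h\rangle\ge y)\le\exp\Big(-\frac{y^2}{6\sum_ix_ih_i^2+2\mu y}\Big).$$

*In the scalar case, $\mathbb P(w\le x/2)\le e^{-x/28}$, and $\mathbb P(w\ge2y)\le e^{-y/8}$ for $y\ge x$.*

*Proof:* Put $\nu=3\sum x_ih_i^2$. The case $\nu=0$ is trivial. For $0<\theta<1/\mu$,

$$\log\mathbb Ee^{\theta\langle w-x,h\rangle}=\sum_i\frac{x_i}3\big(e^{3\theta h_i}-1-3\theta h_i\big)\le\frac{\nu\theta^2}{2(1-\theta\mu)}.$$

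Apply Markov's inequality with $\theta=y/(\nu+\mu y)$. The scalar bounds follow by taking $h=\mp1$. ∎

**Lemma III.3.** *Let $\mathcal F$ be nonempty, bounded and $d$-small, with $d\ge1$. Let $\mu>0$, and let $\mathcal N\subset\mathcal F$ be a maximal set with pairwise distances at least $\sqrt{\mu d}$. Then the rule (3) satisfies*

$$\mathbb E\|\hat f-x\|^2\preceq\inf_{f\in\mathcal F}\|f-x\|^2+\|(x-\mu)_+\|^2+\mu d.$$

*Proof:* Put $Q(f)=\|x-\bar f\|^2+\|f-\bar f\|^2$ and $\beta=\|x-\bar x\|=\|(x-\mu)_+\|$. Clipping is the projection onto a convex set, so

$$\|f-x\|^2\le2Q(f),\qquad\beta^2\le Q(f)\le2(\|f-x\|+\beta)^2. \tag{13}$$

Let $g$ minimize $Q$ on $\mathcal N$. Every point of $\mathcal F$ is within $\sqrt{\mu d}$ of $\mathcal N$, so by (13) it suffices to prove $\mathbb EQ(\hat f)\preceq Q(g)+\mu d$.

Fix $f\in\mathcal N$ with $Q(f)>2Q(g)$, and set $h=\bar f-\bar g$. If $\hat f=f$, expanding (3) gives

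$$\langle w-x,h\rangle\ge\frac{Q(f)-Q(g)}2\ge\frac{Q(f)}4.$$

We have $\|h\|_\infty\le\mu$ and $\|h\|\le2\sqrt{Q(f)}$. Using $x_i\le\mu+(x_i-\mu)_+$ and the Cauchy–Schwarz inequality,

$$\sum_ix_ih_i^2\le\mu\|h\|^2+\mu\beta\|h\|\le6\mu Q(f).$$

Lemma III.2 now gives $\mathbb P(\hat f=f)\le e^{-Q(f)/(600\mu)}$.

Let $z\ge\max\{1,2Q(g)/(\mu d)\}$. By (13), the points with $Q(f)\le2z\mu d$ form a set of diameter at most $4\sqrt{z\mu d}$. Since $\mathcal F$ is $d$-small,

$$\mathbb P\big(z\mu d<Q(\hat f)\le2z\mu d\big)\le\exp\big\{d\,[22+12\log(4\sqrt z)-z/600]\big\}.$$

This is at most $e^{-z/1200}$ once $z\ge z_0$, for an absolute constant $z_0\ge1$. Put $z_1=\max\{z_0,2Q(g)/(\mu d)\}$. Summing over $z=2^jz_1$ yields

$$\mathbb EQ(\hat f)\le z_1\mu d\Big(1+\sum_{j\ge0}2^{j+1}e^{-2^j/1200}\Big)\preceq Q(g)+\mu d.\qquad∎$$

The last lemma is an instance of Assouad's method [18].

**Lemma III.4.** *The average risk of any estimator over the cube (12) is at least $\sum_g\rho(G_g)/(8e)$.*

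*Proof:* Consider two vertices differing only in coordinate $g$, with count distributions $p_0$ and $p_1$. Their squared distance is $\rho(G_g)$. With $v=v(G_g)$ and $\epsilon=\max(1,v)^{-1/2}$, their Hellinger affinity is

$$\sum_Y\sqrt{p_0p_1}=\exp\big\{-\tfrac v2(1-\sqrt{1-\epsilon})^2\big\}\ge e^{-v\epsilon^2/2}\ge e^{-1/2}.$$

The Cauchy–Schwarz inequality gives $\sum_Y\min(p_0,p_1)\ge1/(2e)$. For any estimate, its squared errors on $G_g$ relative to the two vertices sum to at least $\rho(G_g)/2$. The average of the two risks on $G_g$ is therefore at least $\rho(G_g)/(8e)$. Average over the other coordinates and sum over $g$. ∎

## IV. Discussion

Two examples show the size of the improvement. First, let $m=s=n$, $p=\Phi=\sqrt n$ and $U=1$, so that each column is dim but the locations of its light are unknown. By (7), the minimax risk has order $n\log n$, and $\widehat X$ attains it. The bound (2) has order $n^{3/2}\log n$, and any bound containing the term $Ump$ is at least $n^{3/2}$. The leading term in [8] also has worst-case order $n^{3/2}$ on this class.

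Second, suppose $X^*\in\mathcal X$ has all rates at most 1, except for one pixel of rate $H>\lambda$. Taking $\tau=1$ in (4) gives error $\preceq mp+\Delta+H$. In (2), the factor $H$ multiplies the entire parameter count.

Comparing (6) with Proposition II.1 shows the price of not knowing where the bright pixels are. With known row limits, a pixel of rate at most $u$ can be handled separately at cost $\min(u,u^2)$, so the transition occurs at rate 1. With unknown locations, pixels with rates of order $\log n$ can hide among background fluctuations, and the transition moves to that order.

The results have limits. Like the estimator of [1], ours involves an exhaustive search, and we make no claim of computational efficiency. It is not a maximum likelihood estimator, and its output need not have a sparse factorization. The upper bound in (6) uses knowledge of $u$. Optimality is proved over classes rather than at each matrix; for dense coefficients and small row sums, the bound in [8] can be smaller than (4).

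## V. Conclusions

For Poisson denoising with a sparse dictionary model, the cost of the dictionary is controlled by photon flux, and the cost of the coefficients by $s\log(enp/s)$ times a trimmed peak rate. One estimator achieves this without tuning or boundedness assumptions, and lower bounds show that the resulting peak and flux rates are sharp up to absolute constants. Finding conditions under which an efficient algorithm attains these flux-dependent rates is a natural next problem.
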